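# Limits of Iterated Bayesian Updating of 2-monotone Capacities in Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-monotone prior on $n$ hypotheses, all of positive upper probability, is updated one observation at a time, each lower posterior serving as the next prior. The likelihood functions are i.i.d., positive and log-integrable, no hypothesis dominates another, and $n-1$ explicit ties are excluded. We prove that, for Lebesgue-almost every prior, the lower posterior converges almost surely, at an explicit exponential rate, to the vacuous belief function on a random Kullback–Leibler ball. This holds for every prior under a richness condition, met by Gaussian location models. Finitely many inequalities characterize the limits and give a necessary and sufficient condition for consistency. One prior and one correctly specified model can have $\lceil n/2\rceil$ different limits, each with positive probability.

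**Keywords:** Bayesian updating, 2-monotone capacity, belief function, consistency, monotone random dynamical system.

## 1 Introduction

In classical Bayesian inference each posterior can be used as the prior for the next observation. On a finite space the resulting sequence concentrates on the hypothesis closest to the truth in Kullback–Leibler divergence, provided this hypothesis is unique [2]. For a 2-monotone prior capacity the lower posterior has a closed form [13,15]. Coletti, Petturiti and Vantaggi [6] study it in the setting of coherent conditional probability, and conclude by proposing to iterate the update whenever the lower posterior is 2-monotone. Iteration is also proposed in [3].

It is known that such an iteration can lose information and depend on the order of the evidence [7,10,4]; see [8] for other anomalies of updating. Hence consistency results for sets of priors updated one by one, such as [11], do not apply to it. Persistent ambiguity has been found in a different model, based on neo-additive capacities [16]. To our knowledge, the literature contains no classification of the limits of the iteration proposed in [6].

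The aim of this paper is to provide one. Let the likelihood functions be i.i.d. copies of a positive random vector $f$, satisfying the integrability, non-dominance and no-tie conditions (A1)–(A3) of Section 4. Let the prior give each hypothesis positive upper probability. Call a set $S$ of hypotheses *stable* if it has positive prior lower probability and

$$\mathbb E\log f_j<\mathbb E\log\min_S f,\qquad \mathbb E\log\min_B f<\mathbb E\log\max_{S\setminus B}f$$

for all $j\notin S$ and all $B\subsetneq S$ of positive prior lower probability. Stable sets are nested Kullback–Leibler balls.

We prove that, for almost every prior, the iteration almost surely selects a stable set $S$. It becomes certain of $S$ and loses all information inside $S$, at an exponential rate that we compute. Under a richness condition on $f$ no prior is exceptional (Theorem 1). Without that condition we do not know whether exceptional priors exist. An exact consistency criterion follows (Corollary 1). If $n\ge3$ and the likelihood ratios have full support, every non-additive prior reaches every stable set with positive probability (Theorem 2). Finally, we determine which families of stable sets can arise when the best hypothesis has positive lower probability (Theorem 3).

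The main difficulty is to exclude perpetual fluctuation among the possible limits. We use occupation measures and boundary growth rates, as in stochastic persistence theory [1]. From monotone dynamical systems we take the ideas of convergence from almost every initial state [9] and of comparing trajectories by rescaling [5]. The key facts specific to our problem are that updating never shrinks a uniform gap in log-odds (Lemma 2), and that this rules out non-trivial pairs of stationary capacities separated by such a gap (Lemma 7).

## 2 Framework of Reference

Let $\{H_1,\dots,H_n\}$, $n\ge2$, be a partition of the sure event. We identify the events it spans with the subsets of $N=\{1,\dots,n\}$, and write $[k]=\{1,\dots,k\}$, $B-i=B\setminus\{i\}$ and $\psi(i)=\psi(\{i\})$.

Let $\mathcal K\subset\mathbb R^{2^n-2}$ be the compact polytope of *2-monotone capacities*, i.e., of monotone supermodular set functions with $\psi(\emptyset)=0$ and $\psi(N)=1$. It carries the pointwise order and the maximum norm. Each $\psi\in\mathcal K$ is the lower envelope of the probabilities $p\ge\psi$, and its dual $\overline\psi(B)=1-\psi(B^c)$ is subadditive. Supermodularity gives

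$$\psi(B)\le\psi(B\cap S)+\overline\psi(S^c)\qquad(B,S\subseteq N).\tag{1}$$

The *support* of $\psi$ is $\operatorname{supp}\psi=\{j:\overline\psi(j)>0\}$. Thus $\psi(B)=\psi(B\cap\operatorname{supp}\psi)$, and $\psi(B)=1$ if and only if $B\supseteq\operatorname{supp}\psi$. By a *prior* we mean an element of $\mathcal K$ with support $N$. The *vacuous belief function* $u_S$ on $S\neq\emptyset$ equals 1 on the supersets of $S$ and 0 elsewhere. Two capacities have the same *type* if they take the value 0 on the same sets and the value 1 on the same sets.

For a likelihood function $f\in(0,\infty)^n$, the lower envelope of the Bayesian posteriors of the probabilities $p\ge\psi$ is (see [15] and [6, Section 5])

$$T_f\psi(B)=\frac{a_\psi(B)}{Z_\psi(B)},\qquad Z_\psi=a_\psi+b_\psi,\tag{2}$$

where

$$a_\psi(B)=\int_0^\infty\psi(B\cap\{f>s\})\,ds,\qquad b_\psi(B)=\int_0^\infty\overline\psi(B^c\cap\{f>s\})\,ds.$$

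Since $T_f$ depends on $f$ only up to a factor, we normalize $\max f=1$ unless stated otherwise, and put $\rho=1/\min f$.

We use three standard facts.

**(F1)** Let $0\le r_t\le U_tr_{t-1}+V_t$, with $U_t>0$, $V_t\ge0$, and put $\Pi_t=U_1\cdots U_t$. Then $r_t\le\Pi_t(r_0+\sum_{s\le t}V_s/\Pi_s)$. In particular, if $t^{-1}\log\Pi_t\to u$ and $\limsup t^{-1}\log V_t\le v$, then $\limsup t^{-1}\log r_t\le\max\{u,v\}$.

**(F2)** Let $Y_0,Y_1$ be real random variables with the same law. If $Y_1-Y_0$ is integrable, its mean is zero. If $Y_1\le Y_0$, then $Y_1=Y_0$ almost surely (a.s.). Both claims follow by truncation.

**(F3)** If the step of a random walk $X_t$ is not a.s. zero, then $|X_t|\to\infty$ in probability. If moreover the step has mean zero, then $\liminf X_t=-\infty$ a.s.

## 3 Single Likelihood Function

For $\emptyset\ne B\ne N$ the definitions give

$$\psi(B)\min_Bf\le a_\psi(B)\le\psi(B),\qquad \overline\psi(B^c)\min_{B^c}f\le b_\psi(B)\le\overline\psi(B^c)\max_{B^c}f.\tag{3}$$

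For $j\in N$, and for any set $A$ that is minimal subject to $\psi(A)>0$, they give

$$\overline{T_f\psi}(j)=\overline\psi(j)\frac{f_j}{Z_\psi(N-j)},\qquad T_f\psi(A)=\psi(A)\frac{\min_Af}{Z_\psi(A)}.\tag{4}$$

Preservation of 2-monotonicity is known (see [13,12,3]); a short proof is included in the next lemma.

**Lemma 1.** *Let $\psi\in\mathcal K$.*

*(i) $Z_\psi(B)$ is non-increasing in $B$, and $1/\rho\le Z_\psi\le1$.*

*(ii) $T_f\psi$ belongs to $\mathcal K$ and has the type of $\psi$. It is continuous in $(f,\psi)$ and non-decreasing in $\psi$.*

*Proof.* With $U=\{f>s\}$, the integrand of $Z_\psi(B)$ is

$$1-\big[\psi((B\cap U)\cup U^c)-\psi(B\cap U)\big],$$

which is non-increasing in $B$ by supermodularity. Also $Z_\psi(N)\ge\min f$ and $Z_\psi(\emptyset)\le1$. This proves *(i)*.

Continuity and monotonicity in $\psi$ are clear from (2), and (3) shows that the type is preserved. The set function $a_\psi$ is non-decreasing and supermodular, while $b_\psi$ is non-increasing and submodular. So $\chi=T_f\psi$ is monotone.

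Let $\chi(A)\le\chi(B)=r$ and $I=A\cap B$. The set function $(1-r)a_\psi-rb_\psi=Z_\psi\cdot(\chi-r)$ is supermodular and vanishes at $B$. Therefore, using *(i)*,

$$\begin{aligned}Z_\psi(A\cup B)(\chi(A\cup B)-r)&\ge Z_\psi(I)(r-\chi(I))-Z_\psi(A)(r-\chi(A))\\&\ge Z_\psi(I)(\chi(A)-\chi(I))\\&\ge Z_\psi(A\cup B)(\chi(A)-\chi(I)).\end{aligned}$$

Hence $\chi$ is supermodular. □

Write $o(x)=x/(1-x)$ for the odds of $x$. For $0<c\le1$ define

$$D_c\psi=\frac{c\,\psi}{1-(1-c)\psi}.$$

This is the distortion underlying the constant odds-ratio model [14]. It multiplies all odds by $c$, so $D_c\psi\le\psi$ and $D_cD_{c'}=D_{cc'}$. Being an increasing convex transformation that fixes 0 and 1, it preserves $\mathcal K$, the order and the type.

**Lemma 2.** *For $\psi\in\mathcal K$ and $0<c<1$ we have $T_fD_c\psi\le D_cT_f\psi$. If equality holds at a set $B$ with $0<\psi(B)<1$, then for almost every $s$*

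$$\psi(B\cap\{f>s\})\in\{0,\psi(B)\},\qquad\overline\psi(B^c\cap\{f>s\})\in\{0,\overline\psi(B^c)\}.\tag{5}$$

*Proof.* The case $\psi(B)\in\{0,1\}$ is trivial. Otherwise put $d=1-(1-c)\psi(B)$. For $C\subseteq B$ we have $D_c\psi(C)\le c\psi(C)/d$, with equality only if $\psi(C)\in\{0,\psi(B)\}$. For $C\subseteq B^c$ we have

$$\overline{D_c\psi}(C)=\frac{\overline\psi(C)}{1-(1-c)\psi(C^c)}\ge\frac{\overline\psi(C)}{d},$$

with equality only if $\overline\psi(C)\in\{0,\overline\psi(B^c)\}$. Integration gives $a_{D_c\psi}(B)\le c\,a_\psi(B)/d$ and $b_{D_c\psi}(B)\ge b_\psi(B)/d$. Since the updated odds are $a/b$, both claims follow. □

## 4 Sequence of Likelihood Functions and Stable Sets

Let $f^1,f^2,\dots$ be independent copies of a random likelihood function $f$, and let $\rho_t=1/\min f^t$. The *iteration* started at $\varphi_0\in\mathcal K$ is

$$\varphi_t=T_{f^t}\varphi_{t-1}.$$

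For $i\in N$ and $B\ne\emptyset$ put

$$\ell_i=\mathbb E\log f_i,\qquad\alpha(B)=\mathbb E\log\min_Bf,\qquad\beta(B)=\mathbb E\log\max_Bf,$$

and label the hypotheses so that $\ell_1\ge\dots\ge\ell_n$. From now on we assume:

**(A1)** $\mathbb E\log\rho<\infty$.

**(A2)** $\mathbb P(f_i>f_j)>0$ for all $i\ne j$.

**(A3)** $\alpha([k])\ne\ell_{k+1}$ for $k=1,\dots,n-1$.

Only differences of $\ell,\alpha,\beta$ enter our conditions, so these do not depend on the normalization of $f$. By (A1), $t^{-1}\log\rho_t\to0$ a.s.

Conditions (A1) and (A2) hold when the data are drawn from one of $n$ distinct, mutually absolutely continuous distributions with finite Kullback–Leibler divergences. In that case hypothesis 1 is the true one, and $\ell_1-\ell_i$ is its divergence from hypothesis $i$. Misspecified models are allowed as well.

For $k=1$, (A3) says that the best hypothesis is unique. The condition cannot simply be dropped. If $\alpha([n-1])=\ell_n$ and $\varphi_0$ is a proper mixture of $u_{[n-1]}$ and $u_N$, the log-odds of $[n-1]$ perform a centred random walk, so $\varphi_t$ does not converge.

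**Definition 1.** *A non-empty set $S$ is **separated** if $\alpha(S)>\ell_j$ for all $j\notin S$. Given a prior $\varphi$, let $\lambda(S)$ be the least of the numbers*

$$\alpha(S)-\ell_j\quad(j\notin S),\qquad\quad\beta(S\setminus B)-\alpha(B)\quad(B\subsetneq S,\ \varphi(B)>0),$$

*with $\min\emptyset=\infty$. The set $S$ is **stable** if $\varphi(S)>0$ and $\lambda(S)>0$. An iteration started at a capacity of the type of $\varphi$ **settles on** a stable set $S$ if*

$$\lim_{t\to\infty}\frac1t\log\|\varphi_t-u_S\|=-\lambda(S).$$

These notions depend on $\varphi$ only through its type. For non-empty $A$ we have

$$\alpha(A)\ge\ell_j\ \text{ for all }j\notin A\quad\Longrightarrow\quad A\text{ is separated and of the form }[k].\tag{6}$$

Indeed, if $|A|\ge2$, then (A2) gives $\ell_i>\alpha(A)$ for $i\in A$, so $A$ is an initial segment. If $|A|=1$, then $A=[1]$ because $\ell_1>\ell_2$. Now apply (A3).

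We say that a separated set $S$ *splits at* $A\subsetneq S$ if $\varphi(A)>0$ and $\alpha(A)\ge\beta(S\setminus A)$. Since $\alpha(A)\ge\alpha(S)$, such an $A$ is separated by (6). So the stable sets are the separated initial segments of positive $\varphi$-value that split at no smaller initial segment. They are the same for all priors with $\varphi(1)>0$, and in that case $\{1\}$ is one of them.

**Lemma 3.** *(i) Let $S$ be separated and $\varphi_0\in\mathcal K$. Almost surely, if $\limsup\varphi_t(S)=1$, then $\varphi_t(S)\to1$ exponentially fast. The probability of this convergence tends to 1 as $\varphi_0(S)\to1$.*

*(ii) Let $S$ be stable and let $\varphi_0$ have the type of $\varphi$. Almost surely, if $u_S$ is a limit point of $(\varphi_t)$, then the iteration settles on $S$. The probability of settling on $S$ tends to 1 as $\varphi_0\to u_S$.*

*Proof.* In case *(i)* let $\mathcal B=\emptyset$ and $\lambda=\min_{j\notin S}(\alpha(S)-\ell_j)$. In case *(ii)* let $\mathcal B=\{B\subsetneq S:\varphi(B)>0\}$ and $\lambda=\lambda(S)$. The claims are trivial if $\lambda=\infty$. Otherwise fix $0<\eta<\lambda$ and put

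$$d(\psi)=\sum_{j\notin S}\overline\psi(j)+\sum_{B\in\mathcal B}\psi(B).$$

Up to constant factors, $d(\varphi_t)$ equals $1-\varphi_t(S)$ in case *(i)* and, by (1), $\|\varphi_t-u_S\|$ in case *(ii)*.

Let $\psi$ have the type of $\varphi_0$ and satisfy $d(\psi)\le1-e^{-\eta}$. Then $\psi(S)\ge e^{-\eta}$. In case *(ii)*, (1) also gives $\overline\psi(i)\ge e^{-\eta}$ for $i\in S$. Hence, for $j\notin S$ and $B\in\mathcal B$,

$$\begin{gathered}Z_\psi(N-j)\ge e^{-\eta}\min_Sf,\qquad Z_\psi(B)\ge e^{-\eta}\max_{S\setminus B}f,\\ a_\psi(B)\le\psi(B)\min_Bf+\sum_{C\in\mathcal B,\,C\subsetneq B}\psi(C).\end{gathered}\tag{7}$$

Define comparison processes, all starting at 1, by

$$\begin{aligned}W_t(j)&=e^\eta\frac{f^t_j}{\min_Sf^t}W_{t-1}(j),\\ W_t(B)&=e^\eta\frac{\min_Bf^t}{\max_{S\setminus B}f^t}W_{t-1}(B)+e^\eta\rho_t\sum_{C\in\mathcal B,\,C\subsetneq B}W_{t-1}(C),\end{aligned}$$

and let $W_t$ be their sum. The strong law, (F1) and induction on $|B|$ give $\limsup t^{-1}\log W_t\le\eta-\lambda$. So $W^*=\sup_tW_t$ is a.s. finite.

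Suppose $d(\varphi_0)W^*\le1-e^{-\eta}$. By (4), (7) and induction on $t$, each summand of $d(\varphi_t)$ is at most $d(\varphi_0)$ times its comparison process. Thus the event

$$G_\eta=\{\limsup t^{-1}\log d(\varphi_t)\le\eta-\lambda\}$$

has probability at least $g(d(\varphi_0))$, where $g(x)=\mathbb P(xW^*\le1-e^{-\eta})$ tends to 1 as $x\to0$. By the Markov property,

$$\mathbb P(G_\eta\mid f^1,\dots,f^t)\ge g(d(\varphi_t)).$$

Lévy's zero–one law shows that $G_\eta$ holds a.s. on $\{\liminf d(\varphi_t)=0\}$. Letting $\eta\downarrow0$ proves everything except the lower bound on $\|\varphi_t-u_S\|$ in *(ii)*.

That bound holds path by path. If $\varepsilon_t=\|\varphi_t-u_S\|$ decays exponentially, then $\sum_t\rho_t\varepsilon_{t-1}<\infty$. At step $t$ we have $Z_{\varphi_{t-1}}\le(1+2\rho_t\varepsilon_{t-1})Z_{u_S}$, where $Z_{u_S}(N-j)=\min_Sf^t$ and $Z_{u_S}(B)=\max_{S\setminus B}f^t$. So (3), (4) and the strong law give

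$$\liminf\tfrac1t\log\overline\varphi_t(j)\ge\ell_j-\alpha(S),\qquad\liminf\tfrac1t\log\varphi_t(B)\ge\alpha(B)-\beta(S\setminus B)$$

for all $j\notin S$ and $B\in\mathcal B$. □

**Lemma 4.** *Let $S$ be separated and let $\varphi_0$ have the type of $\varphi$. Almost surely:*

*(i) if $S$ splits at $A$ and $\limsup\varphi_t(S)=1$, then $\varphi_t(A)\to1$;*

*(ii) if $u_S$ is a limit point of $(\varphi_t)$, then $S$ is stable and the iteration settles on $S$.*

*Proof.* *(i)* By Lemma 3, $\varepsilon_t=\overline\varphi_t(S^c)$ decays exponentially. Put

$$r_t=\frac{1-\varphi_t(A)}{\varphi_t(A)},\qquad U_t=\frac{\max_{S\setminus A}f^t}{\min_Af^t}\ge\frac1{\rho_t}.$$

From $b_\psi(A)\le\overline\psi(A^c)\max_{S\setminus A}f+\overline\psi(S^c)$ and (3) we get

$$r_t\le U_tr_{t-1}+\rho_t\varepsilon_{t-1}(1+r_{t-1})\le U_t(1+\rho_t^2\varepsilon_{t-1})r_{t-1}+\rho_t\varepsilon_{t-1}.$$

The product of the factors $1+\rho_t^2\varepsilon_{t-1}$ converges. If $\mathbb E\log U_1<0$, then $r_t\to0$ by (F1). If $\mathbb E\log U_1=0$, then (F1) gives $r_t=O(U_1\cdots U_t)$, so $\liminf r_t=0$ by (A2) and (F3). In both cases $\limsup\varphi_t(A)=1$, and Lemma 3*(i)* applies to the separated set $A$.

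*(ii)* Types are preserved, so $\varphi(S)>0$. By *(i)*, $S$ does not split. Hence it is stable, and Lemma 3*(ii)* applies. □

## 5 Stationary Random Prior Capacity

It remains to show that some $u_S$, with $S$ separated, is a limit point. For this we study the stationary laws of the Markov chain $(\varphi_t)$ on $\mathcal K$.

Put $z_\psi(B)=\mathbb E\log Z_\psi(B)$, which is continuous in $\psi$ by (A1) and Lemma 1. Since types are preserved, a stationary law stays stationary when conditioned on a union of types. If a stationary law $\nu$ is carried by one type, then (4) and (F2) give

$$\int z_\psi(N-j)\,d\nu=\ell_j,\qquad\int z_\psi(A)\,d\nu=\alpha(A)\tag{8}$$

for every $j$ in the support and every minimal positive set $A$ of that type.

Call a stationary law $\nu$ *admissible* if $\overline\psi(1)=1$ $\nu$-a.s. and

$$\int(\ell_j-z_\psi(N-j))\,d\nu\le0\quad\text{for all }j\in N.\tag{9}$$

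For such a law, let $k(\nu)\ge1$ be the largest $k$ such that $[k]\subseteq\operatorname{supp}\psi$ $\nu$-a.s.

**Lemma 5.** *Let $\nu$ be admissible, $k=k(\nu)$ and $\Gamma=\{\psi:\operatorname{supp}\psi=[k]\}$. Then $\nu(\Gamma)>0$. If $\psi=u_{[k]}$ $\nu$-a.s. on $\Gamma$, then $[k]$ is separated.*

*Proof.* The case $k=n$ is trivial. Otherwise let $j=k+1$. The set $\Gamma_0=\{\overline\psi(j)=0\}$ has positive measure, and $Z_\psi(N-j)=Z_\psi(N)$ on it. By (8), its complement contributes nothing to (9). So

$$\int_{\Gamma_0}(\ell_j-z_\psi(N))\,d\nu\le0.\tag{10}$$

Consider a type $\Delta\subseteq\Gamma_0\setminus\Gamma$ of positive measure. Its support contains some $i>j$. For $\psi\in\Delta$, the integrand of $Z_\psi(N-i)$ is at least that of $Z_\psi(N)$, as in Lemma 1. For $f_1<s<f_i$ the former is at least $\overline\psi(i)>0$, while the latter vanishes because $\overline\psi(1)=1$. By (A2), $z_\psi(N)<z_\psi(N-i)$. Since $\ell_j\ge\ell_i$, (8) yields

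$$\int_\Delta(\ell_j-z_\psi(N))\,d\nu>\int_\Delta(\ell_i-z_\psi(N-i))\,d\nu=0.$$

Comparing with (10), we get $\nu(\Gamma)>0$ and $\int_\Gamma(\ell_j-z_\psi(N))\,d\nu\le0$. If $\psi=u_{[k]}$ on $\Gamma$, this reads $\ell_{k+1}\le\alpha([k])$, and (6) applies. □

The richness condition announced in the introduction is the following.

**(R)** $\mathbb P(\min_Af>\max_{A^c}f)>0$ for every separated $A\ne N$.

It holds for an exponential family whenever the true mean of the sufficient statistic lies in the support of that statistic. Indeed, at that value $\log f_i-\ell_i$ does not depend on $i$. Correctly specified Gaussian location models, in any dimension, are an example.

**Lemma 6.** *Let $\nu\ne\delta_{u_S}$ be a stationary law carried by one type with support $S=[k]$. Then there is a separated $A\subsetneq S$ such that, on this type, $\psi(B)>0$ if and only if $B\supseteq A$. Under (R) no such law exists.*

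*Proof.* Let $A$ be a minimal positive set. Then $A\subsetneq S$, since the type is not that of $u_S$. For $j\in S\setminus A$ we have $A\subseteq N-j$, so Lemma 1*(i)* and (8) give $\alpha(A)\ge\ell_j$. As $S$ is an initial segment, the same inequality follows for $j\notin S$. By (6), $A$ is a separated initial segment. Initial segments are nested, so the minimal positive set is unique.

Under (R) there is $\kappa>1$ with $\mathbb P(\min_Af\ge\kappa\max_{A^c}f)>0$. By (3), such an observation multiplies the odds of $A$ by at least $\kappa$. A long run of them, followed by Lemma 3*(i)*, shows that the stationary chain $(\psi_t)$ satisfies $\mathbb P(\psi_t(A)\to1)>0$. By Fatou's lemma, this probability is at most $\nu(\psi(A)>1-\varepsilon)$ for every $\varepsilon>0$. This is impossible, because $\psi(A)<1$ on the type. □

Without (R) we compare two capacities updated with the same data.

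**Lemma 7.** *Let $(\psi_t,\psi_t')$ be a stationary Markov chain with transitions $(\psi,\psi')\mapsto(T_f\psi,T_f\psi')$. Suppose that a.s. both components have support $S=[k]$ and $\psi_0\le D_\gamma\psi_0'$, where $\gamma<1$. Then $\psi_0=u_S$ a.s.*

*Proof.* Suppose not, and condition on a type of $\psi_0$ of positive probability other than that of $u_S$. Let $A$ be given by Lemma 6, and let $\mathcal I=\{B:A\subseteq B\subsetneq S\}$. On $\mathcal I$ we have $0<\psi_t\le\psi_t'<1$. Put

$$q_t=\max_{B\in\mathcal I}\frac{o(\psi_t(B))}{o(\psi'_t(B))}\in(0,\gamma],$$

and let $\mathcal J_t$ be the family of maximizers.

Both capacities depend on $B$ only through $B\cap S$, and $\psi_t(B)=0$ unless $B\supseteq A$. So $\psi_t\le D_{q_t}\psi_t'$ on all sets. With $f=f^{t+1}$, Lemmas 1 and 2 give

$$\psi_{t+1}=T_f\psi_t\le T_fD_{q_t}\psi'_t\le D_{q_t}\psi'_{t+1}.\tag{11}$$

Thus $q_{t+1}\le q_t$. By stationarity and (F2), a.s. $q_t=q_0$ for all $t$.

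Let $B\in\mathcal J_{t+1}$ and $\chi=D_{q_0}\psi'_t$. Both inequalities in (11) are equalities at $B$.

Since $\psi_t\le\chi$, the first equality forces $a_{\psi_t}(B)=a_\chi(B)$ and $b_{\psi_t}(B)=b_\chi(B)$. The corresponding integrands therefore agree for almost every $s$. Taking $s<\min f$ gives $\psi_t(B)=\chi(B)$, i.e., $B\in\mathcal J_t$.

The second equality gives (5) for $\psi'_t$, hence for $\chi$, hence for $\psi_t$. Now $\psi_t(B\cap\{f>s\})$ is positive exactly for $s<\min_Af$, and $\overline\psi_t(B^c\cap\{f>s\})$ is positive exactly for $s<\max_{S\setminus B}f$. Consequently

$$o(\psi_{t+1}(B))=o(\psi_t(B))\,\frac{\min_Af^{t+1}}{\max_{S\setminus B}f^{t+1}}.$$

The finite non-empty families $\mathcal J_t$ decrease, so a.s. they have a common member. Hence there is a fixed $B\in\mathcal I$ such that, with positive probability,

$$\log o(\psi_t(B))-\log o(\psi_0(B))=\sum_{r=1}^t\log\frac{\min_Af^r}{\max_{S\setminus B}f^r}\quad\text{for all }t.$$

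The left side is tight, by stationarity. The right side is a random walk whose step is not a.s. zero, by (A2). This contradicts (F3). □

## 6 2-monotone Prior Capacity: Convergence and Consistency

Call a prior *regular* if the iteration started at it a.s. settles on some stable set, which may depend on the data. The next theorem is our main result.

**Theorem 1.** *Assume (A1)–(A3). Let $\varphi$ be a 2-monotone capacity with support $N$, and let $\sigma$ be the number of its stable sets.*

*(i) Almost surely, at most $\sigma-1$ random points divide $(0,1)$ into open intervals with the following property: for all $c$ in one interval, the iterations started at $D_c\varphi$ settle on the same stable set. This set decreases as $c$ increases.*

*(ii) $D_c\varphi$ is regular for all but countably many $c\in(0,1)$. Lebesgue-almost every element of $\mathcal K$ is a regular prior.*

*(iii) If (R) holds, then $\varphi$ is regular.*

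*(iv) For each stable set $S$, the iteration started at $(1-\varepsilon)u_S+\varepsilon\varphi$ settles on $S$ with probability tending to 1 as $\varepsilon\downarrow0$.*

*Proof.* Let $\varphi_t^c$ be the iteration started at $D_c\varphi$, with the same data for all $c\in(0,1]$. Lemmas 1 and 2 give, by induction on $t$,

$$\varphi^c_t\le D_{c/c'}\varphi^{c'}_t\le\varphi_t^{c'}\qquad(c<c').\tag{12}$$

Let $C=\mathbb Q\cap(0,1]$. Then $\Phi_t=(\varphi_t^c)_{c\in C}$ is a Markov chain on the compact metrizable space $\mathcal K^C$, and its transition operator $P$ preserves continuity. Apply the martingale strong law to $h(\Phi_t)-Ph(\Phi_{t-1})$, for $h$ in a countable dense set of continuous functions. It shows that, a.s., every weak limit point $\mu$ of $t^{-1}\sum_{s<t}\delta_{\Phi_s}$ is stationary.

We claim that, a.s., all marginals $\mu^c$ of all such $\mu$ are admissible. Choose a probability $p\ge\varphi$ with $p(1)>0$. Its Bayesian posteriors satisfy $p_t\ge\varphi^c_t$, and $p_t(1)\to1$ because $\ell_1>\ell_2$. So $\overline{\varphi^c_t}(1)\to1$. Next, (4) gives

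$$0\ge\frac1t\log\overline{\varphi^c_t}(j)=\frac1t\sum_{s<t}\big(\ell_j-z_{\varphi_s^c}(N-j)\big)+e_t,$$

where $e_t\to0$ a.s. This is again the martingale strong law: the $t$-th increment of $\log\overline{\varphi^c_t}(j)$ is bounded in modulus by $\log\rho_t$, so Kolmogorov's truncation on $\{\log\rho_t\le t\}$ applies. Passing to the limit proves (9), and the claim.

Fix a data sequence for which these statements and the strong laws used in Section 4 hold, and for which Lemma 4 holds for all $c\in C$. Fix one limit point $\mu$ and write $k(c)=k(\mu^c)$. We have the following implication.

(∗) *If $c\in C$, and $\mu^c$-almost every $\psi$ with support $[k(c)]$ equals $u_{[k(c)]}$, then $[k(c)]$ is stable and $(\varphi^c_t)$ settles on it.*

Indeed, by Lemma 5 the set $[k(c)]$ is separated and $u_{[k(c)]}$ is an atom of $\mu^c$. An atom of $\mu^c$ is a limit point of $(\varphi_t^c)$, so Lemma 4*(ii)* applies.

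Under (R), the hypothesis of (∗) holds for $c=1$ by Lemma 6. This proves *(iii)*.

To prove *(i)*, note that (12) is a closed condition, so it holds $\mu$-a.s. for the coordinates $\psi^c$. Thus $\operatorname{supp}\psi^{c'}\subseteq\operatorname{supp}\psi^c$ for $c<c'$, and $k(\cdot)$ is non-increasing on $C$.

Suppose $c<c'$ and $k(c)=k(c')=k$. Condition $\mu$ on $\{\operatorname{supp}\psi^c=[k]\}$, which has positive measure by Lemma 5. The support of $\psi^{c'}$ then both contains and is contained in $[k]$. Lemma 7, with $\gamma=c/c'$, gives $\psi^c=u_{[k]}$. By (∗), $(\varphi_t^c)$ settles on $[k]$.

The finitely many jump points of $k(\cdot)$ divide $(0,1)$ into open intervals. We have shown that all rational $c$ in one interval lead to the same stable set. Different intervals give different sets, so there are at most $\sigma$ intervals. An irrational $c$ in an interval lies between two rationals of that interval. Then (12) gives convergence with the required upper bound on the distance, and the lower bound in Lemma 3*(ii)* was proved path by path. This proves *(i)*.

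By *(i)*, the probabilities of failing to settle, summed over any finite set of values $c\in(0,1)$, total at most $\sigma-1$. So only countably many of them are positive.

On the interior of $\mathcal K$, use the log-odds of the non-trivial sets as coordinates. There $D_c$ is the translation by $(\log c)(1,\dots,1)$. Each interior point is $D_c\varphi'$ for some interior $\varphi'$ and some $c<1$. Hence the Borel set of non-regular interior points meets each line of direction $(1,\dots,1)$ in a locally countable, and so countable, set. It is null by Fubini's theorem, and the boundary of $\mathcal K$ is null too. This proves *(ii)*.

Finally, $(1-\varepsilon)u_S+\varepsilon\varphi$ has the type of $\varphi$, because $\varphi(S)>0$. So *(iv)* follows from Lemma 3*(ii)*. □

A single update with the product $f^1\cdots f^t$ is consistent whenever $\varphi(1)>0$, by (3) and the strong law. For the iteration the answer is different, and it involves no exceptional priors.

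**Corollary 1.** *Under (A1)–(A3) the following are equivalent:*

*(i) $\varphi_t(1)\to1$ a.s., for every prior $\varphi_0$ with $\varphi_0(1)>0$;*

*(ii) for every separated set $[l]$ with $l\ge2$ there is $1\le k<l$ such that*

$$\mathbb E\log\min_{i\le k}f_i\ \ge\ \mathbb E\log\max_{k<i\le l}f_i.$$

*Proof.* Condition *(ii)* says that $\{1\}$ is the only stable set of these priors. If it holds, start from $\varphi_t(N)=1$ and apply Lemma 4*(i)* repeatedly until $\{1\}$ is reached. If it fails, apply Theorem 1*(iv)* to a stable set $S\ne\{1\}$. □

When *(ii)* fails, no other conservative recursion on lower probabilities can do better. Suppose $\psi_0=\varphi_0$, and each $\psi_t$ is dominated by the Bayesian posteriors of all probabilities $p\ge\psi_{t-1}$. Then $\psi_t\le\varphi_t$ by induction.

*Example 1.* A fair coin is tossed, and the hypotheses give heads the probabilities $\frac12$, $\frac12+d$, $\frac12-d$, with $0<d<\frac12$. Here $\ell_1>\ell_2=\ell_3>\alpha([2])$, so the separated sets are $\{1\}$ and $N$. Since $\max\{f_2,f_3\}>f_1$ for both outcomes, $N$ is stable for every $d$, and (R) fails. For almost every prior, the iteration a.s. converges either to certainty about the truth or to $u_N$. By Lemma 3*(ii)*, each outcome has probability close to 1 on a non-empty open set of priors.

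## 7 Non-additive Prior and Likelihood Ratios with Full Support

In Theorem 1*(iv)* different limits are obtained from different priors. For sufficiently rich models, any imprecision in the prior makes all of them possible.

**Theorem 2.** *Assume (A1)–(A3), let $n\ge3$, and let the law of $(\log(f_j/f_1))_{j\ge2}$ have support $\mathbb R^{n-1}$. For every non-additive prior $\varphi$, the iteration a.s. settles on a stable set, and each stable set has positive probability.*

*Proof.* Condition (R) holds, so $\varphi$ is regular. Let $\mathcal O$ be the set of capacities obtained from $\varphi$ by finitely many updates with arbitrary positive likelihood functions. By continuity, full support and Lemma 3*(ii)*, it suffices to show that $u_S\in\overline{\mathcal O}$ whenever $\varphi(S)>0$.

First let $S=N$. For $\psi\in\mathcal K$ and any probability $p\ge\psi$ we have $T_{1/f}T_f\psi\le T_{1/f}T_fp=p$. Hence $T_{1/f}T_f\psi\le\psi$. Choose $\psi$ minimizing $\sum_B\psi(B)$ on the compact set $\{\psi\in\overline{\mathcal O}:\psi\le\varphi\}$. Then $T_{1/f}T_f\psi=\psi$ for all $f$.

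Take $f_i=1+\delta$ and $f_j=1$ for $j\ne i$. By (2), as $\delta\downarrow0$, the quantity $(\psi(B)-T_{1/f}T_f\psi(B))/\delta$ tends to

$$\begin{cases}(1-\psi(B))\,\big[\psi(B)-\psi(B-i)-\psi(i)\big]&\text{if }i\in B,\\[2pt] \psi(B)\,\big[\overline\psi(i)+\overline\psi(B^c-i)-\overline\psi(B^c)\big]&\text{if }i\notin B.\end{cases}$$

Both expressions must vanish. For $B\ne N$ we have $\psi(B)\le\varphi(B)<1$, so the first gives $\psi(B)=\sum_{i\in B}\psi(i)$. Since $\varphi$ is not additive,

$$\theta=1-\sum_i\psi(i)\ge1-\sum_i\varphi(i)>0,$$

and $\overline\psi(B)=\theta+\sum_{i\in B}\psi(i)$ for $B\neq\emptyset$. For $B=\{j\}$ the second expression equals $\psi(j)\theta$, because $n\ge3$. Thus $\psi(j)=0$ for all $j$, and $\psi=u_N$.

For general $S$, take $\chi\in\mathcal O$ with $\|\chi-u_N\|\le\eta<1$, and note that $\chi(S)>0$. Let $f=1$ on $S$ and $f=\delta$ elsewhere. As $\delta\downarrow0$,

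$$T_f\chi(B)\to\frac{\chi(B\cap S)}{\chi(B\cap S)+\overline\chi(S\setminus B)}.$$

This equals 1 if $B\supseteq S$, and is at most $\eta/(1-\eta)$ otherwise. Letting $\eta\downarrow0$ gives $u_S\in\overline{\mathcal O}$. □

**Theorem 3.** *Under (A1)–(A3), the stable sets of a prior with $\varphi(1)>0$ are $[k_1],\dots,[k_r]$, where $k_1=1$, $k_{q+1}\ge k_q+2$ and $k_r\le n$. Conversely, for $n\ge3$, every such sequence arises from a correctly specified Gaussian location model satisfying the assumptions of Theorem 2.*

*Proof.* If $[k]$ and $[k+1]$ are both separated, then $[k+1]$ splits at $[k]$. This proves the first claim.

For the converse, put $\delta_1=0$ and $\delta_{r+1}=4n$. Choose $0<\delta_2<\dots<\delta_r\le1$, from the last to the first, so that $n\delta_q<\delta_{q+1}^2/2$ for all $q\le r$. Put $k_{r+1}=n$, and call $\{k_{q-1}+1,\dots,k_q\}$ block $q$, for $2\le q\le r+1$. The last block may be empty.

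The observation $X$ is Gaussian in $\mathbb R^n$ with identity covariance. Its mean is 0 under the true hypothesis 1. Under a hypothesis $j$ in block $q$, its mean is $\delta_q$ times the $j$-th unit vector. Normalizing $f_1=1$, we have

$$\log f_j=\delta_qX_j-\delta_q^2/2.$$

So (A1), (A2) and the support condition hold. For $q\le r$ we have $\alpha([k_q])\ge-n\delta_q>-\delta_{q+1}^2/2$, so $[k_q]$ is separated. Any other proper initial segment $[k]$ cuts a block, so $\alpha([k])<\ell_k=\ell_{k+1}$. This verifies (A3) and identifies the separated sets.

Let $p<q\le r$. Block $q$ has at least two elements, and the maximum of two independent standard Gaussians has mean $1/\sqrt\pi$. Hence

$$\beta([k_q]\setminus[k_p])\ge\frac{\delta_q}{\sqrt\pi}-\frac{\delta_q^2}{2}>0\ge\alpha([k_p]),$$

so $[k_q]$ is stable. Finally, if $k_r<n$, then

$$\beta(N\setminus[k_r])\le n\delta_{r+1}-\delta_{r+1}^2/2=-4n^2<\alpha([k_r]),$$

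so $N$ splits. □

In particular, take the sizes $1,3,5,\dots$ in Theorem 3. For $n\ge3$, every non-additive prior with $\varphi(1)>0$ then has exactly $\lceil n/2\rceil$ possible limits, each of positive probability. By the Hewitt–Savage zero–one law, the limit cannot be a.s. invariant under all finite permutations of the data. So reordering finitely many observations can change what is learned from the whole infinite sequence.
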